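# The smallest detectable correlation between two low-rank-plus-noise datasets, and a multiscale ICCA test that attains it

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how weak the correlation between two high-dimensional spiked Gaussian datasets can be and still be detected. Asendorf and Nadakuditi showed that Informative CCA (ICCA) detects a fixed correlation when every signal lies strictly above the PCA threshold. Later work found the sharp threshold for one pair of signals below it. We determine the smallest detectable correlation, up to constant factors, for any fixed ranks and all bounded signal strengths. The strengths may vary with the sample size $n$ and may lie above, below or inside the critical window.**

**The boundary obeys a product law with one explicit factor for each signal. For example, two critical signals can be tested down to correlation $n^{-1/6}$, and a critical and a subcritical signal down to $n^{-1/12}$. A single multiscale form of ICCA attains the boundary without knowing the ranks or the strengths, and with no logarithmic loss. We also give a finite-sample lower confidence bound for the number of correlated signals that remains consistent in the critical window.**

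***Index Terms*—Canonical correlation analysis, detection boundary, adaptive testing, random matrix theory**

## I. Introduction

Canonical correlation analysis (CCA) is the standard tool for finding linear dependence between two datasets. It loses power when the dimensions are comparable to the sample size, and Bao et al. [1] located its phase transition. Asendorf and Nadakuditi [2] studied a remedy for low-rank-plus-noise data, called ICCA, which keeps only the right singular vectors that belong to outlying singular values. Their main result [2, Thm. V.2] states that all correlated components produce nonvanishing ICCA coefficients if the correlations are fixed and every signal is strictly above the PCA threshold of [3].

Subsequent work went below that threshold. Keup and Zdeborová [4] predicted the optimal threshold for one pair of signals, and Mergny and Zdeborová [5] analyzed partial least squares. Li [6] reached the optimal threshold by counting cycles. Du, Hu and Lepsveridze [7] reached it with a parameter-free spectral method and proved a matching lower bound. For two subcritical signals with common aspect ratio $c$, tested against pure noise, the critical correlation $\rho$ satisfies

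$$\rho^4=(c/\theta_x^4-1)(c/\theta_y^4-1). \tag{1}$$

Yang, Sen and Lu [8] treated the Wigner analogue with several views.

In these results the parameters are fixed. Formula (1) vanishes as soon as one signal becomes critical. It then says nothing about how small a correlation can be detected, and neither does the theorem in [2].

We answer this question for every sequence of bounded signal strengths and any fixed ranks. Our null hypothesis keeps the signals and removes only their correlation. We find that ICCA can be made rate optimal in every regime if it keeps some singular vectors from the bulk. A signal at distance $|\varepsilon|$ below the threshold calls for about $1+n|\varepsilon|^3$ of them. Searching over an unknown scale usually costs an iterated logarithm [9]. Here it costs nothing, because we show that the scale can be estimated within a constant factor from the singular values, even when there is no outlier.

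Several ingredients come from earlier work. CCA after PCA with a variable number of components appears in [10], [11]. The size of eigenvector overlaps near the threshold is studied in [12], [13]. Log-determinants were used to detect subcritical spikes in [14], and inference on critical spikes from edge eigenvalues is developed in [15], [16]. Our local law uses the loop-equation method of [17]. Our lower bound uses a truncated second moment, as in [18], and the saddle point of the spherical spin glass [19], whose critical overlap is described in [20]. To our knowledge, the product law, its attainment without loss, and the counting result in the critical window are new.

Section II gives the model and Section III the procedures. Section IV states the results and Section V concludes. All proofs are in the Appendix.

## II. Setup

We observe $X=[x_1,\dots,x_n]$ and $Y=[y_1,\dots,y_n]$, of sizes $p\times n$ and $q\times n$. The pairs $(x_t,y_t)$ are i.i.d. centered Gaussian, either real ($\beta=1$) or circular complex ($\beta=2$), with covariances

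$$R_{xx}=I+U_x\Theta_xU_x^H,\qquad R_{yy}=I+U_y\Theta_yU_y^H,\qquad R_{xy}=U_xK_{xy}U_y^H .$$

Here $U_x$ has $k_x$ orthonormal columns and $\Theta_x=\mathrm{diag}(\theta_{x,i}^2)$. Every definition made for $X$ applies also to $Y$. Put $\Lambda_x=I+\Theta_x$ and

$$\widetilde K=\Lambda_x^{-1/2}K_{xy}\Lambda_y^{-1/2},\qquad k=\operatorname{rank}\widetilde K .$$

The singular values of $\widetilde K$ are the population canonical correlations. We allow any contraction $\widetilde K$, which includes the model of [2].

**Assumption II.1.** *The ranks $k_x,k_y$ are fixed, the ratios $p/n$ and $q/n$ have limits in $(0,\infty)$, and the $\theta$'s are bounded. Otherwise the parameters may depend on $n$ arbitrarily.*

Define the distance of a signal to the threshold, and its weight, by

$$\varepsilon_{x,i}=\theta_{x,i}^2-\sqrt{p/n},\qquad m_{x,i}=(\varepsilon_{x,i})_++\frac1{\sqrt{n\,(|\varepsilon_{x,i}|+n^{-1/3})}}. \tag{2}$$

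Detection will be governed by the matrix

$$S=\sqrt n\;\mathrm{diag}(m_{x,i})^{1/2}\,\widetilde K\,\mathrm{diag}(m_{y,j})^{1/2}. \tag{3}$$

Let $V_x=n^{-1/2}X^HU_x\Lambda_x^{-1/2}$ be the normalized scores. The entries of $\sqrt n\,V_x$ are i.i.d. standard Gaussian, and $V_x^HV_y=\widetilde K+O_P(n^{-1/2})$. Moreover

$$G_x:=X^HX/n=W_x+V_x\Lambda_xV_x^H, \tag{4}$$

where $nW_x$ is a white $n\times n$ Wishart matrix with $p-k_x$ degrees of freedom. The three objects $W_x$, $W_y$ and $(V_x,V_y)$ are independent.

We write "w.h.p." for "with probability tending to one". The letters $C$ and $\gamma$ denote large and small positive constants, which may change from line to line.

## III. Detection of correlated signals using multiscale ICCA

Let $\widehat V_{x,K}$ contain the first $K$ right singular vectors of $X$, and let $\Pi_{x,K}$ be the projector onto their span. The ICCA coefficients $\widehat\rho^{(1)}_{K,L}\ge\widehat\rho^{(2)}_{K,L}\ge\cdots$ are the singular values of $\widehat V_{x,K}^H\widehat V_{y,L}$. We use the standardized trace

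$$Z_{K,L}=\frac{n\sum_r(\widehat\rho^{(r)}_{K,L})^2-KL}{\sqrt{2KL}}=\frac{n\operatorname{tr}(\Pi_{x,K}\Pi_{y,L})-KL}{\sqrt{2KL}} .$$

### A. Choosing the number of singular vectors

Let $c=p/n$ and $\lambda_\pm=(1\pm\sqrt c)^2$. Let $\nu_c$ be the Marchenko–Pastur law whose Stieltjes transform $s(z)=\int(\lambda-z)^{-1}d\nu_c$ solves

$$zs^2+(z+1-c)s+1=0. \tag{5}$$

For $t\in\{1,\frac12,\frac14,\dots\}\cap[n^{-1/3},1]$, set $z_t=\lambda_++\mathrm it^2$ and

$$\Psi(t)=\log|\det(G_x-z_t)|-n\int\log|\lambda-z_t|\,d\nu_c(\lambda).$$

For $1\le j\le n$, let $\widehat t_j$ minimize $\Psi(t)-(j-1+1/\beta)\log t$ over this grid. Put $\widehat K_j=n\widehat t_j^{\,3}$ and $\widehat K_0=1$. For powers of two $K\le\min(p,n)$, define

$$w_x(K)=\frac18\max_{0\le j\le n}2^{-j}\min\big(K/\widehat K_j,\ \widehat K_j/K\big).$$

These weights depend only on the singular values of $X$, and their sum is at most one.

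### B. Statistical tests

We declare the datasets correlated at level $\alpha$ when

$$T:=\sum_{K,L}w_x(K)\,w_y(L)\,Z_{K,L}^2\ \ge\ 1/\alpha. \tag{6}$$

We estimate the number of correlated signals by

$$\widehat k=\max_K\ \#\big\{r:\ (\widehat\rho^{(r)}_{K,K})^2>4K^3/(\alpha n)\big\}, \tag{7}$$

where $K$ runs over the powers of two up to $\min(p,q,n)/2$. Neither procedure uses the ranks or the signal strengths.

## IV. Main Results

### A. The detection boundary

We begin with two intermediate results on a single dataset. The first measures how much of the scores is captured by the leading singular vectors. Repeated signal strengths are allowed.

**Proposition IV.1.** *Let $K\to\infty$ with $K=o(n)$. Put $t=(K/n)^{1/3}$ and*

$$M_x=V_x^H\Pi_{x,K}V_x,\qquad \mu_{x,i}(K)=(\varepsilon_{x,i})_++\frac{t^3}{(|\varepsilon_{x,i}|+t)^2}.$$

*Then w.h.p. $M_x\succeq\gamma\,\mathrm{diag}(\mu_{x,i}(K))$ and $M_x\succeq(1+\gamma)(K/n)I$.*

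The second shows that the weights find the right scales.

**Proposition IV.2.** *Let $|\varepsilon|_{(1)}\le\dots\le|\varepsilon|_{(k_x)}$ be the ordered values of $|\varepsilon_{x,i}|$. For each $j\le k_x$,*

$$\log\frac{\widehat K_j}{1+n|\varepsilon|_{(j)}^3}=O_P(1).$$

These propositions give the positive half of our main theorem.

**Theorem IV.1.** *Fix $\alpha\in(0,1)$ and recall that*

$$\|S\|_F^2=n\sum_{i,j}m_{x,i}\,m_{y,j}\,|\widetilde K_{ij}|^2 .$$

*(a) If $\widetilde K=0$, the test (6) rejects with probability at most $\alpha$, for every $n,p,q$.*

*(b) If $\|S\|_F\to\infty$, the test (6) rejects with probability tending to one.*

*(c) Suppose $\|S\|_F\to0$, and let $U_x,U_y$ be independent and uniformly distributed. Then the total variation distance between the law of $(X,Y)$ and its law with $\widetilde K=0$ tends to zero. Hence no test does asymptotically better than guessing, even if it knows $\Theta_x$, $\Theta_y$ and the alternative $\widetilde K$.*

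*Proof.* See the Appendix. □

For one pair of signals, the smallest detectable canonical correlation is therefore of order $(nm_xm_y)^{-1/2}$. In the table, "above" and "below" mean at a fixed distance from the threshold, and "critical" means $\varepsilon=O(n^{-1/3})$.

| | $Y$ above | $Y$ critical | $Y$ below |
|---|---|---|---|
| $X$ above | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| $X$ critical | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-1/12}$ |
| $X$ below | $n^{-1/4}$ | $n^{-1/12}$ | $1$ |

The theorem of [2] concerns fixed correlations in the upper left cell. Formula (1) gives the exact constant in the lower right cell, which we do not recover. The method of [7] also detects each fixed correlation at criticality.

Theorem IV.1 covers all scalings between the cells as well. When both signals approach the threshold from below, the boundary is of order

$$\big[(|\varepsilon_x|+n^{-1/3})(|\varepsilon_y|+n^{-1/3})\big]^{1/4}.$$

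Thus the order predicted by (1) is correct down to the critical window and saturates there.

### B. The number of correlated signals

**Theorem IV.2.** *For all $n$ and all parameters, $\mathbb P(\widehat k>k)\le\alpha$. Suppose that every $\varepsilon_{x,i}$ and $\varepsilon_{y,j}$ is at least $-Cn^{-1/3}$. If $\alpha\,\sigma_r(S)^2\to\infty$, where $\sigma_r$ is the $r$-th singular value and $\alpha$ may depend on $n$, then $\mathbb P(\widehat k\ge r)\to1$.*

*Proof.* See the Appendix. □

For fixed $\widetilde K$, the choice $\alpha=n^{-1/4}$ gives $\mathbb P(\widehat k=k)\to1$. This holds in the setting of [2, Thm. V.2], and also when any or all of the signals are critical.

## V. Conclusion

The quantity $\|S\|_F$ determines, up to constant factors, whether two spiked datasets can be told apart from independent ones. A weighted sum of ICCA statistics attains this boundary without knowledge of the signals. Our proofs assume white Gaussian noise of known variance. We have not determined the exact power when $\|S\|_F$ is of order one, or the boundary for counting when some signals are subcritical.

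## Appendix

Besides textbook facts about Gaussian and Haar matrices, we use two published results.

- **Edge bound** [21], [22]. The largest eigenvalue of $W_x$ is $\lambda_++O_P(n^{-2/3})$.
- **Efron's theorem** [23]. If $\xi_1,\dots,\xi_J$ are independent with log-concave densities and $\phi$ is nondecreasing in each argument, then $\mathbb E[\phi(\xi)\mid\sum_j\xi_j=u]$ is nondecreasing in $u$.

We pass to subsequences freely. When only $X$ is involved we drop the subscript $x$ and put $\ell_i=1+\theta_i^2$ and $\ell_*=1+\sqrt c$, so that $\varepsilon_i=\ell_i-\ell_*$.

### Lemma needed to prove the propositions

Let $r(z)=2zs+z+1-c=\sqrt{(z-\lambda_+)(z-\lambda_-)}$. Take $z=\lambda_++t^2\zeta$, with $t>0$ bounded and $\zeta$ in a compact subset of the upper half-plane. Equation (5) gives

$$\operatorname{Im}r\asymp|r|\asymp\operatorname{Im}s\asymp t,\qquad \frac1s=-\ell_*-c^{1/4}t\sqrt\zeta+O(t^2),\qquad \Big|\ell_i+\frac1s\Big|\asymp|\varepsilon_i|+t. \tag{8}$$

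On the real axis, $s(\lambda_+)=-1/\ell_*$ and $s'(\lambda_++t^2)\asymp1/t$. If $\varepsilon_i>0$, then $s(\lambda_++\varepsilon_i^2/\theta_i^2)=-1/\ell_i$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W$. Put $s_W(z)=n^{-1}\operatorname{tr}(W-z)^{-1}$ and $Q(z)=V^H(W-z)^{-1}V$. Since $V$ is Gaussian and independent of $W$,

$$\mathbb E\big[\|Q-s_WI\|_F^2\mid W\big]\lesssim n^{-2}\sum_i|\lambda_i-z|^{-2}. \tag{9}$$

**Lemma A.1.** *Let $n^{-2/3}\le\delta\le C$.*

*(a) For $z=\lambda_++\delta\zeta$ with $\zeta$ as above, $\mathbb E|s_W-s|^2\lesssim(n\delta)^{-2}$ and $\mathbb E\|Q-sI\|^2\lesssim(n\sqrt\delta)^{-1}$.*

*(b) If $n\delta^{3/2}\to\infty$ and $x=\lambda_++\delta$, then $s_W(x)=s(x)+o_P(\sqrt\delta)$. Moreover, w.h.p., $\lambda_1\le\lambda_++\delta/2$ and $s_W'(x)\asymp\delta^{-1/2}$.*

*Proof.* Write $W=Z^HZ/n$ with $Z$ standard Gaussian, and let $\beta'=2/\beta-1$. For smooth real $f$, the vector field $Zf(W)$ has divergence

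$$\beta\Big[(p-k_x)\sum_if(\lambda_i)+\sum_{i,j}\lambda_i\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}+\beta'\sum_i\lambda_if'(\lambda_i)\Big],$$

where the quotient is read as a derivative at equal arguments. Define

$$F=zs_W^2+(z+1-c)s_W+1,\qquad \Xi=nF+k_xs_W+\beta'(s_W+zs_W').$$

Apply Gaussian integration by parts to the real and imaginary parts of $f(\lambda)=1/(\lambda-z)$. For smooth symmetric $\psi(\lambda_1,\dots,\lambda_n)$ this gives the loop equation

$$\mathbb E[\Xi(z)\psi]=\frac2{\beta n}\,\mathbb E\sum_i\frac{\lambda_i}{\lambda_i-z}\,\partial_i\psi. \tag{10}$$

Put $r_W=2zs_W+z+1-c$. Direct calculation shows that

$$r_W^2=r^2+4zF,\qquad \operatorname{Im}r_W=\operatorname{Im}z\,\Big(1+\frac2n\sum_i\frac{\lambda_i}{|\lambda_i-z|^2}\Big). \tag{11}$$

Hence $n^{-1}\sum_i\lambda_i|\lambda_i-z|^{-2}$, $|s_W+zs_W'|$ and $|s_W|$ are all $O(|r_W|/\delta)$. Take $\psi=\overline F$ in (10), and use $\partial_iF=-r_W/(n(\lambda_i-z)^2)$. We obtain

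$$\mathbb E|F|^2\lesssim\frac{\mathbb E|r_W|^2}{(n\delta)^2}+\frac{\mathbb E|r_WF|}{n\delta}.$$

By Cauchy–Schwarz and (11), $\mathbb E|F|^2\lesssim(\delta+\mathbb E|F|)/(n\delta)^2$. Since $n\delta^{3/2}\ge1$, it follows that

$$\mathbb E|F|^2\lesssim\delta/(n\delta)^2,\qquad \mathbb E|r_W|^2\lesssim\delta. \tag{12}$$

Now $s_W-s=2F/(r_W+r)$ and $|r_W+r|\ge\operatorname{Im}r\gtrsim\sqrt\delta$. This proves the first bound in (a), and (9) gives the second.

For (b), the edge bound gives the claim on $\lambda_1$. On that event $|\lambda_i-x|\asymp|\lambda_i-\lambda_+-\mathrm i\delta|$. So $s_W'(x)\asymp\operatorname{Im}s_W(\lambda_++\mathrm i\delta)/\delta\asymp\delta^{-1/2}$ w.h.p. Consequently $s_W$ and $s$ both change by $O(y\sqrt\delta)$ between $x$ and $x+\mathrm iy\delta$. Apply (a) for fixed $y>0$, and then let $y\downarrow0$. □

### Proof of Proposition IV.1

Let $\nu$ be the matrix measure that puts mass $V^H\widehat v\widehat v^HV$ at each eigenvalue of $G$ with unit eigenvector $\widehat v$. By (4) and the Woodbury identity,

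$$N(z):=\int\frac{d\nu(\lambda)}{\lambda-z}=(Q^{-1}+\Lambda)^{-1},\qquad \operatorname{Im}N=-N\,(\operatorname{Im}Q^{-1})\,N^H, \tag{13}$$

where $\operatorname{Im}A=(A-A^H)/2\mathrm i$. Put $d_i=|\varepsilon_i|+t$ and $D=\mathrm{diag}(d_i)$.

*Step 1: the bulk.* Assume that $\varepsilon_i/d_i\to a_i$, $t/d_i\to b_i$ and $c^{1/4}\to b$. At $z=\lambda_++t^2\zeta$, Lemma A.1 gives $Q=sI+o_P(t)$. By (8) and (13),

$$t^{-1}D(\operatorname{Im}N)D\ \xrightarrow{P}\ \mathrm{diag}\Big(\frac{b\operatorname{Im}\sqrt\zeta}{|a_i-bb_i\sqrt\zeta|^2}\Big).$$

The left side is the imaginary part of the Stieltjes transform of $t^{-3}D\nu D$ in the coordinate $y=(\lambda-\lambda_+)/t^2$. Convergence of these transforms implies vague convergence of the measures, in probability. On $(-\infty,0]$ the limit is absolutely continuous, with density

$$\mathrm{diag}\Big(\frac{b\sqrt{|y|}}{\pi(a_i^2+b^2b_i^2|y|)}\Big).$$

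The same argument applies to $t^{-1}\operatorname{Im}s_W$. With the edge bound and interlacing, it shows that $G$ has $K(h(y_0)+o_P(1))$ eigenvalues above $\lambda_+-y_0t^2$, where $h(y_0)=\frac b{\pi\lambda_+}\int_0^{y_0}\sqrt y\,dy$.

Fix a small $\eta>0$ and choose $y_0$ so that $h(y_0)\to1-\eta$. W.h.p. all these eigenvalues are among the largest $K$. Integrating the density over $(-y_0,0)$ gives, w.h.p.,

$$M\succeq(1-2\eta)\frac Kn\,\mathrm{diag}\Big(\frac{\lambda_+}{\varepsilon_i^2+Ct^2}\Big)\succeq\gamma\frac KnD^{-2}. \tag{14}$$

*Step 2: the outliers.* Fix $j$ with $\varepsilon:=\varepsilon_j\ge t$. Apply Lemma A.1(b) with $\delta=\varepsilon^2/(2\theta_j^2)$ and with $\delta=2\varepsilon^2/\theta_j^2$. W.h.p. there is a point $x$, depending only on $W$, such that

$$s_W(x)=-1/\ell_j,\qquad x-\lambda_1\asymp\varepsilon^2,\qquad s_W'(x)\asymp1/\varepsilon .$$

Set $y_1=(\varepsilon\sqrt K/n)^{1/2}$ and $y_2=\varepsilon^2$, so that $y_1\le y_2$. For $z=x+\mathrm iy$ with $y\in\{y_1,y_2\}$, we have $|\lambda_i-z|\asymp|\lambda_i-x|$. Hence

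$$\operatorname{Im}s_W(z)\asymp|s_W(z)+1/\ell_j|\asymp y/\varepsilon,\qquad |s_W(z)|\asymp1 .$$

By (9), $\|Q-s_WI\|=O_P((n\varepsilon)^{-1/2})=o_P(y/\varepsilon)$. So (13) gives, w.h.p. and in the positive semidefinite order,

$$\operatorname{Im}N(x+\mathrm iy)\asymp\frac y\varepsilon\,\mathrm{diag}\big((|\varepsilon_i-\varepsilon|+y/\varepsilon)^{-2}\big). \tag{15}$$

By interlacing, every eigenvalue $\lambda$ of $G$ outside the largest $K$ is at most $\lambda_1$. Thus $x-\lambda\gtrsim y_2$ for these eigenvalues. Comparing the kernels $y^2/((\lambda-x)^2+y^2)$ at $y_1$ and $y_2$ yields

$$y_1\operatorname{Im}N(x+\mathrm iy_1)\preceq M+C(y_1/y_2)^2\,y_2\operatorname{Im}N(x+\mathrm iy_2).$$

Insert (15) and use $|\varepsilon_i-\varepsilon|+\varepsilon\ge d_i/2$. With $e_j$ the $j$-th coordinate vector,

$$\gamma\,\varepsilon_j\,e_je_j^T\preceq M+C\frac{\sqrt K}nD^{-2}\preceq2M, \tag{16}$$

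where the last step uses (14) and $K\to\infty$.

*Step 3: conclusion.* If $0<\varepsilon_j<t$, then $\varepsilon_j\lesssim t^3/d_j^2$. So averaging (14) and the inequalities (16) proves the first claim.

For the second claim, take $1-\eta$ times (14) plus $\eta$ times the first claim. If $\varepsilon_i>\sqrt c$, the $i$-th diagonal entry of the resulting bound is of order one. Otherwise $\varepsilon_i^2\le c$, and the entry is eventually at least $(1-3\eta)(\lambda_+/c)K/n$. Since $\lambda_+/c=(1+c^{-1/2})^2>1$, a small $\eta$ suffices. □

### Proof of Proposition IV.2

Write $\Psi(t)=B(t)+\log|\det(I+\Lambda Q(z_t))|$, where $B$ is defined like $\Psi$ with $W$ in place of $G$.

*Step 1: the signal term.* We claim that, uniformly over the grid,

$$\log|\det(I+\Lambda Q(z_t))|=\sum_i\log\max(|\varepsilon_i|,t)+O_P(1). \tag{17}$$

Lemma A.1 gives $\mathbb P(\|Q(z_t)-s(z_t)I\|>\gamma t)\lesssim1/(nt^3)$. By (8) and a union bound, (17) holds with bounded error at all grid points $t\ge An^{-1/3}$, except on an event of probability $O(A^{-3})$.

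The eigenvalue counting functions of $G$ and $W$ differ by at most $k_x$. The function $\lambda\mapsto\partial_{\log t}\log|\lambda-z_t|$ has total variation $4$. So the left side of (17) is $4k_x$-Lipschitz in $\log t$. This covers the remaining grid points with error $O(\log A)$, and proves (17).

*Step 2: the noise term.* Let $z=\lambda_++\mathrm i\delta$. We have

$$F=r(s_W-s)+z(s_W-s)^2,\qquad \frac{s+zs'}r=\frac1{4(z-\lambda_+)}+O(\delta^{-1/2}).$$

Lemma A.1 and Cauchy's formula give $\mathbb E|s_W'-s'|\lesssim1/(n\delta^2)$. From the definition of $\Xi$,

$$n(s_W-s)=\frac\Xi r-\frac{\beta'}{4(z-\lambda_+)}+\mathcal E(\delta),\qquad \mathbb E|\mathcal E(\delta)|\lesssim\delta^{-1/2}+\frac1{n\delta^{5/2}} .$$

The last bound has a bounded integral over $[n^{-2/3},1]$. Put $\xi(\tau)=\delta\,\Xi/r$ at $\delta=e^{-\tau}$, and $\tau(t)=-2\log t$. Integrating $-n(s_W-s)\,dz$ gives, uniformly in $t$ and $t_0$,

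$$\Big|B(t)-B(t_0)-\frac{\beta'}2\log\frac t{t_0}\Big|\le\Big|\int_{\tau(t_0)}^{\tau(t)}\xi\Big|+O_P(1). \tag{18}$$

Let $z'=\lambda_++\mathrm i\delta'$ with $\delta'\ge\delta$. Differentiation gives $|\partial_i\Xi(z')|\lesssim(|r_W(z')|+\sqrt{\delta'})|\lambda_i-z'|^{-2}$. Take $\psi=\overline{\Xi(z')}$ in (10). Cauchy–Schwarz, (11) and (12) give

$$\big|\mathbb E\,\Xi(z)\overline{\Xi(z')}\big|\lesssim\mathbb E\bigg[\frac{|r_W(z')|+\sqrt{\delta'}}{\delta'}\Big(\frac{|r_W(z)|\,|r_W(z')|}{\delta\delta'}\Big)^{1/2}\bigg]\lesssim\delta^{-1/4}\delta'^{-3/4}.$$

Thus $|\mathbb E\,\xi(\tau)\overline{\xi(\tau')}|\lesssim e^{-|\tau-\tau'|/4}$.

Fix a deterministic $\tau_0$. For integers $a\ge1$, the integral of $\xi$ from $\tau_0$ to $\tau_0\pm a^2$ has second moment $O(a^2)$. So does the integral of $|\xi|$ from $\tau_0\pm a^2$ to $\tau_0\pm(a+1)^2$. Here all intervals are cut to the range of $\tau$. Each integral exceeds $a^2/16$ in modulus with probability $O(a^{-2})$, which is summable. Therefore

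$$\sup_\tau\Big(\Big|\int_{\tau_0}^\tau\xi\Big|-\frac{|\tau-\tau_0|}8\Big)=O_P(1). \tag{19}$$

*Step 3: conclusion.* As a function of $\log t$, the expression $\sum_i\log\max(|\varepsilon_i|,t)-(j-\frac12)\log t$ has slope at most $-\frac12$ for $t<|\varepsilon|_{(j)}$ and at least $\frac12$ for $t>|\varepsilon|_{(j)}$. Let $t_0$ be the grid point closest to $|\varepsilon|_{(j)}$, so that $nt_0^3\asymp1+n|\varepsilon|_{(j)}^3$.

Note that $j-1+1/\beta=j-\frac12+\beta'/2$. By (17)–(19), the criterion defining $\widehat t_j$ exceeds its value at $t_0$ by at least $\frac14|\log(t/t_0)|-O_P(1)$, uniformly in $t$. Hence $\log(\widehat t_j/t_0)=O_P(1)$. □

### Proof of Theorem IV.1(a) and (b)

Under independence, given the singular values, the two projectors are independent and uniformly distributed. Then $\operatorname{tr}(\Pi_{x,K}\Pi_{y,L})$ has mean $KL/n$ and variance

$$\frac{2KL(n-K)(n-L)}{\beta n^2(n-1)(n+2/\beta)}\le\frac{2KL}{n^2}.$$

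So $\mathbb ET\le1$, and Markov's inequality proves (a).

**Lemma A.2.** *Let $K,L\to\infty$ be $o(n)$, and suppose that*

$$H:=\frac n{\sqrt{KL}}\sum_{i,j}\mu_{x,i}(K)\,\mu_{y,j}(L)\,|\widetilde K_{ij}|^2\to\infty .$$

*Then $Z_{K,L}\ge\gamma H$ w.h.p.*

*Proof.* Write $\Pi_x,\Pi_y$ for the two projectors. Put $E_x=V_x(V_x^HV_x)^{-1/2}$, $A_x=E_x^H\Pi_xE_x$ and $R=E_x^HE_y$. Define

$$\mathcal D=\operatorname{tr}(A_xRA_yR^H)=\operatorname{tr}(M_x\check KM_y\check K^H),$$

where

$$\check K=(V_x^HV_x)^{-1}V_x^HV_y(V_y^HV_y)^{-1}=\widetilde K+O_P(n^{-1/2}). \tag{20}$$

By Proposition IV.1, w.h.p.,

$$n\mathcal D\ge\gamma H\sqrt{KL}-O_P(1). \tag{21}$$

Conjugate $\Pi_x$ by a Haar rotation $O_x$ that fixes the span of $V_x$ pointwise. Do the same independently for $\Pi_y$. By (4), this does not change the joint law. We compute moments over $O_x,O_y$ with everything else held fixed.

The mean of the rotated projector is

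$$\overline\Pi_x=E_x(A_x-a_xI)E_x^H+a_xI,\qquad a_x=\frac{K-\operatorname{tr}A_x}{n-k_x}.$$

Proposition IV.1 gives $A_x-a_xI\succeq\gamma A_x$ w.h.p. Hence

$$\begin{aligned}\operatorname{tr}(\overline\Pi_x\overline\Pi_y)-\frac{KL}n&=\operatorname{tr}\big((A_x-a_xI)R(A_y-a_yI)R^H\big)-\frac{\operatorname{tr}(A_x-a_xI)\operatorname{tr}(A_y-a_yI)}n\\&\ge\gamma\mathcal D-C/n .\end{aligned}$$

For the variance, let $0\preceq B\preceq I$ be fixed with $\operatorname{tr}B=L$. Split matrices into blocks, with index $0$ for the span of $V_x$ and index $1$ for its complement.

In $\operatorname{tr}(O_x\Pi_xO_x^HB)$, the $11$ block contributes variance $O(\|\Pi_x\|_F^2\|B\|_F^2/n^2)=O(KL/n^2)$. The off-diagonal blocks contribute $O(\|(\Pi_x)_{10}B_{01}\|_F^2/n)$. Since $(\Pi_x)_{01}(\Pi_x)_{10}\preceq A_x$ and $B_{01}B_{10}\preceq B_{00}$,

$$\operatorname{Var}\operatorname{tr}(O_x\Pi_xO_x^HB)\lesssim n^{-1}\operatorname{tr}(A_xE_x^HBE_x)+KL/n^2 .$$

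Apply this with $B=O_y\Pi_yO_y^H$ and average over $O_y$, using $\operatorname{tr}(A_xE_x^H\overline\Pi_yE_x)\le\mathcal D+CL/n$. Apply it again with the roles reversed and $B=\overline\Pi_x$. The total variance is therefore $O(\mathcal D/n+KL/n^2)$. Chebyshev's inequality and (21) finish the proof. □

To prove (b), choose $i,j$ with $nm_{x,i}m_{y,j}|\widetilde K_{ij}|^2\gtrsim\|S\|_F^2$. Let $\omega=\min(\|S\|_F^{1/4},\log n)$ and $K_*=1+n(-\varepsilon_{x,i})_+^3$. Substitution gives $\mu_{x,i}(K_*)/\sqrt{K_*}\asymp m_{x,i}$.

If $K_*\le\sqrt n$, let $K$ be the power of two nearest to $\omega K_*$. Otherwise let it be the one nearest to $K_*/\omega$. Then $K\to\infty$ and $K=o(n)$. The derivative of $\log(\mu_{x,i}(K)/\sqrt K)$ with respect to $\log K$ lies in $[-\frac12,\frac12]$. So $\mu_{x,i}(K)/\sqrt K\gtrsim m_{x,i}/\sqrt\omega$.

Choose $L$ in the same way. Then $H\gtrsim\|S\|_F^2/\omega$. Proposition IV.2 and the convention $\widehat K_0=1$ give $w_x(K),w_y(L)\ge\omega^{-2}$ w.h.p. By Lemma A.2, w.h.p. $T\gtrsim\|S\|_F^4/\omega^6\to\infty$. □

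### Lemmas needed to prove Theorem IV.1(c)

We regard complex space as a real space with inner product $\langle y,v\rangle=\operatorname{Re}y^Hv$. We say that a random vector $v$ has *proxy* $\Sigma\succeq0$ if $\mathbb Ee^{\langle y,v\rangle}\le36\,e^{\langle y,\Sigma y\rangle/2}$ for all $y$. This implies $\mathbb E\langle y,v\rangle^2\lesssim\langle y,\Sigma y\rangle$.

**Lemma A.3.** *Let $U$ be uniform and let $v_i$ be the $i$-th column of $V$. There is a σ-field $\sigma(X)\subseteq\mathcal F_i\subseteq\sigma(X,U)$ given which $v_i$ has a proxy $\Sigma_i$ with*

$$\|\Sigma_i\|_F=O_P(m_i),\qquad \langle v_i,\Sigma_iv_i\rangle=O_P(m_i^2).$$

*Both quantities are functions of $(XX^H,U)$.*

*Proof.* Drop the index $i$, and let $u$ be the corresponding column of $U$. We have $v=X^Hu/\sqrt{n\ell}$ and $\|X\|^2/n=O_P(1)$. So it suffices to construct, from $(XX^H,U)$, a conditional proxy for $u$ with Frobenius norm $O_P(m)$. The second bound then follows from $\mathbb E[\langle v,\Sigma v\rangle\mid\mathcal F]\lesssim\|\Sigma\|_F^2$.

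*Step 1: the proxy.* Condition on $X$ and the other columns of $U$. Then $u$ lies on the unit sphere of their orthogonal complement, a space of dimension $p'=p-k_x+1$. Its density is proportional to $\exp(\beta g\|X^Hu\|^2/2)$, where $g=\theta^2/\ell$. The compression of $XX^H/n$ to this space has the same nonzero eigenvalues as $W+\ell vv^H$.

In an ordered eigenbasis of the compression, split $u$ into $J=\lfloor\beta p'/2\rfloor$ real planes. These are the complex coordinates if $\beta=2$, and consecutive pairs of coordinates if $\beta=1$. Condition also on the line spanned by each planar component. If a last real coordinate $u_0$ is left over, condition on $|u_0|$. This defines $\mathcal F$.

Given $\mathcal F$, the planar components are $\pm\sqrt{\xi_j}$ along known lines, with independent fair signs. The vector $\xi$ has density proportional to $\exp(\sum_ja_j\xi_j)$ on a simplex of total mass at most one. Here $a_j=\beta ng\lambda_j'/2$. The number $\lambda_j'$ is the $j$-th eigenvalue of the compression if $\beta=2$, and lies between eigenvalues $2j-1$ and $2j$ if $\beta=1$.

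Choose $a>\max_ja_j$ so that the numbers $\sigma_j=1/(a-a_j)$ sum to one. Then $\xi$ has the law of independent exponentials $\widetilde\xi_j$ with means $\sigma_j$, conditioned on their sum.

The centered sum $\zeta=\sum_j\widetilde\xi_j-1$ satisfies $\mathbb E\zeta^4\le9(\mathbb E\zeta^2)^2$. Hence $\mathbb P(\zeta\ge0)\ge(\mathbb E|\zeta|)^2/(4\mathbb E\zeta^2)\ge1/36$. By Efron's theorem,

$$\mathbb E\prod_j\cosh(y_j\xi_j^{1/2})\le36\prod_j\mathbb E\cosh(y_j\widetilde\xi_j^{\,1/2})\le36\,e^{\sum_j\sigma_jy_j^2/2}.$$

So $u$ has a proxy with eigenvalues $\sigma_j$, together with $u_0^2$ if that coordinate is present. The coordinate $u_0$ belongs to the smallest eigenvalue, so exchanging coordinates shows that $\mathbb Eu_0^2\le1/p'$. It remains to prove $\|\sigma\|_2=O_P(m)$.

*Step 2: the saddle point.* Put $f(x)=\frac2{\beta n}\sum_j(x-\lambda_j')^{-1}$. If $g>0$, then $a=\beta ngx_*/2$, where $x_*>\max_j\lambda_j'$ solves $f(x_*)=g$.

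Let $\delta$ be bounded, with $n\delta^{3/2}\to\infty$ and $\varepsilon_+=o(\sqrt\delta)$. By Lemma A.1(b) and (9), w.h.p. $\lambda_1<\lambda_++\delta/2$ and $1+\ell Q_{ii}(\lambda_++\delta/2)>0$. Thus $W+\ell vv^H$ has no eigenvalue above $\lambda_++\delta/2$.

At $x_0=\lambda_++\delta$, interlacing now gives

$$f(x_0)=-s_W(x_0)+\frac{c-1}{x_0}+O\Big(\frac1{n\delta}\Big),\qquad |f'(x_0)|\le s_W'(x_0)+O\Big(1+\frac1{n\delta^2}\Big).$$

Let $g_*=\sqrt c/\ell_*$, and note that $g-g_*=\varepsilon/(\ell\ell_*)$. By Lemma A.1(b), w.h.p.,

$$|f(x_0)-g_*|\le C\sqrt\delta,\qquad |f'(x_0)|\le C/\sqrt\delta. \tag{22}$$

*Step 3: three cases.* If $\varepsilon$ is bounded below by a positive constant, then $\|\sigma\|_2\le1\lesssim m$.

If $n^{1/3}\varepsilon\to-\infty$, take $\delta=\gamma\varepsilon^2$ with $\gamma$ small. Then (22) gives $f(x_0)>g$, so $x_*\ge x_0$. Also $a\ge J$, since every $a_j\ge0$. Therefore $\sigma_j\le x_0/(J(x_0-\lambda_j'))$, and this bound also holds when $g=0$. It follows that

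$$\|\sigma\|_2^2\lesssim|f'(x_0)|/n\lesssim1/(n|\varepsilon|)\asymp m^2 .$$

In the remaining case $\varepsilon\to0$ and $\varepsilon\ge-Cn^{-1/3}$, so $m\asymp|\varepsilon|+n^{-1/3}$. Take $\sqrt\delta=\omega m\to0$, with $\omega\to\infty$ arbitrarily slowly. Put $\sigma_j^0=2/(\beta ng(x_0-\lambda_j'))$. All the differences $\sigma_j-\sigma_j^0$ have the same sign. So (22) gives

$$\|\sigma-\sigma^0\|_2\le\|\sigma-\sigma^0\|_1=|1-f(x_0)/g|\lesssim\sqrt\delta,\qquad \|\sigma^0\|_2^2\lesssim\frac1{n\sqrt\delta}\le\delta .$$

Thus $\|\sigma\|_2\lesssim\omega m$ w.h.p. for every such $\omega$, which means that $\|\sigma\|_2=O_P(m)$. □

**Lemma A.4.** *Let $v,v'$ be independent, with proxies satisfying $\|\Sigma\|_F\le a$ and $\|\Sigma'\|_F\le a'$. Let $\mathcal A$ be the event that $\langle v,\Sigma v\rangle\le a^2$ and $\langle v',\Sigma'v'\rangle\le a'^2$. For all $x>0$,*

$$\mathbb P\big(\mathcal A,\ |\langle v,v'\rangle|>x\big)\le Ce^{-x^2/(Caa')} .$$

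*Proof.* Fix $t\ne0$, and put $\tau=\sqrt{a/a'}/(6|t|)$ and $\tau'=\sqrt{a'/a}/(6|t|)$. Write $v=v_1+v_0$, where $v_1$ is the component in the eigenspaces of $\Sigma$ with eigenvalue above $\tau$. Let $\Sigma_0$ be the part of $\Sigma$ on the other eigenspaces. Split $v'$ and $\Sigma'$ at $\tau'$ in the same way.

On $\mathcal A$ we have $\|v_1\|^2\le a^2/\tau$ and $\|v_1'\|^2\le a'^2/\tau'$. Hence $|t\langle v_1,v_1'\rangle|\le6t^2aa'$. Conditioning on $v'$ gives

$$\mathbb E\,1_{\mathcal A}\,e^{3t\langle v_0,v_1'\rangle}\le36\,e^{9t^2\tau a'^2/(2\tau')}=36\,e^{9t^2aa'/2},$$

and the same bound holds for $\langle v_1,v_0'\rangle$.

For the last term, use the proxy inequality to replace $v_0$ and then $v_0'$ by Gaussian vectors. Since $9t^2\tau\tau'=1/4$,

$$\mathbb Ee^{3t\langle v_0,v_0'\rangle}\le36^2\det(I-9t^2\Sigma_0\Sigma_0')^{-1/2}\le36^2e^{9t^2aa'} .$$

Hölder's inequality gives $\mathbb E\,1_{\mathcal A}\,e^{t\langle v,v'\rangle}\le Ce^{Ct^2aa'}$ for every real $t$. The Chernoff bound finishes the proof. □

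**Lemma A.5.** *Let $\mathbf V_x$ and $\mathbf V_y$ be $n\times d$ and $n\times d'$ matrices, with $d,d'$ fixed. Suppose their Gram matrices $\Gamma_x=I+\Delta_x$ and $\Gamma_y=I+\Delta_y$ are invertible and have norm at most $4$. Let $O$ be an $n\times n$ Haar matrix, and let $\Gamma$ be the Gram matrix of $[\mathbf V_x,O\mathbf V_y]$. Put*

$$\Omega=\begin{bmatrix}I&\mathbf K\\\mathbf K^H&I\end{bmatrix},\qquad h=-\log\det\Omega-\operatorname{tr}\big((\Omega^{-1}-I)\Gamma\big).$$

*If $\mathbf K\to0$, then uniformly in $\mathbf V_x,\mathbf V_y$, with $N=n-d-d'+1-2/\beta$,*

$$\mathbb E_O\,e^{\beta nh/2}\le(1+o(1))\det(I-\mathbf K\Delta_y\mathbf K^H\Delta_x)^{-\beta N/2}.$$

*Proof.* The off-diagonal block of $\Gamma$ is $\Gamma_x^{1/2}R\,\Gamma_y^{1/2}$, where $R$ is a $d\times d'$ corner of a Haar matrix. The density of $R$ is proportional to $\det(I-RR^H)^{\beta N/2}$ on $\|R\|<1$. By dominated convergence, its normalizing integral is $(1+o(1))\int e^{-\beta N\|R\|_F^2/2}dR$.

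Since $h=o(1)$ uniformly, we may replace $n$ by $N$ in the exponent. Let $\Phi(R)=h+\log\det(I-RR^H)$. The function $h$ is affine in $R$, so

$$\Phi(R)+\|R\|_F^2=h-\sum_{j\ge2}\frac1j\operatorname{tr}(RR^H)^j$$

is concave. If $R_*$ maximizes $\Phi$, it follows that $\Phi(R)\le\Phi(R_*)-\|R-R_*\|_F^2$. The expectation is therefore at most $(1+o(1))e^{\beta N\Phi(R_*)/2}$.

Put $\Gamma_0=\mathrm{diag}(\Gamma_x,\Gamma_y)$ and $A=\Omega^{-1}-I+\Gamma_0^{-1}$. The matrix $A$ is positive definite for large $n$. Hence

$$\log\det(A\Gamma)\le\operatorname{tr}(A\Gamma)-d-d'=\operatorname{tr}\big((\Omega^{-1}-I)\Gamma\big).$$

Since $\det(I-RR^H)=\det\Gamma/\det\Gamma_0$, we conclude that

$$\Phi\le-\log\det(\Omega A\Gamma_0)=-\log\det\big(I-(\Omega-I)(\Gamma_0-I)\big)=-\log\det(I-\mathbf K\Delta_y\mathbf K^H\Delta_x).\qquad\square$$

### Proof of Theorem IV.1(c)

Every weight in (2) is at least $\gamma n^{-1/2}$, so $\widetilde K\to0$. Let $\mathbb P_0$ be the law with $\widetilde K=0$. The likelihood ratio $\mathcal M$ of the complete data $(X,Y,U_x,U_y)$ is the Gaussian likelihood ratio of $(V_x,V_y)$. The likelihood ratio of the observations is $\mathcal L=\mathbb E_0[\mathcal M\mid X,Y]$.

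Choose $\omega\to\infty$ with $\omega\le\sqrt n$ and $\omega\|S\|_F\to0$. Let $\mathcal A_x$ be the event that $\|V_x^HV_x-I\|\le\omega/\sqrt n$ and, for all $i$,

$$\|\Sigma_i\|_F\le\omega m_{x,i},\qquad \langle v_i,\Sigma_iv_i\rangle\le\omega^2m_{x,i}^2 .$$

The law of $(X,U_x)$ is the same under both hypotheses. By Lemma A.3, $\mathcal A_x$ holds w.h.p. under both, and so does $\mathcal A_y$. Therefore $\widetilde{\mathcal L}=\mathbb E_0[\mathcal M1_{\mathcal A_x}1_{\mathcal A_y}\mid X,Y]$ satisfies $\widetilde{\mathcal L}\le\mathcal L$ and $\mathbb E_0\widetilde{\mathcal L}\to1$. It suffices to show that $\mathbb E_0\widetilde{\mathcal L}^2\le1+o(1)$.

Under $\mathbb P_0$, let $U_x'$ be a conditionally independent copy of $U_x$ given $X$, with scores $V_x'$. Let $\mathcal B_x$ be the event that both copies satisfy $\mathcal A_x$. Put $\mathbf V_x=[V_x,V_x']$ and $\mathbf K=\mathrm{diag}(\widetilde K,\widetilde K)$. The Gram matrix of $\mathbf V_x$ is almost surely invertible, and it has norm at most $4$ on $\mathcal B_x$.

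Multiplying $Y$ on the right by a Haar matrix preserves $\mathbb P_0$, the posterior of $U_y$ and the event $\mathcal B_y$, while it rotates $\mathbf V_y$. In the notation of Lemma A.5,

$$\mathbb E_0\widetilde{\mathcal L}^2=\mathbb E_0\big[1_{\mathcal B_x}1_{\mathcal B_y}\,\mathbb E_Oe^{\beta nh/2}\big].$$

Let $\mathbf D_x$ be the diagonal matrix made of two copies of $\mathrm{diag}(m_{x,i})$, and put $\widetilde\Delta_x=\mathbf D_x^{-1/2}\Delta_x\mathbf D_x^{-1/2}$. The matrix $\mathbf K\Delta_y\mathbf K^H\Delta_x$ has norm $o(1)$. It is similar to $n^{-1}\mathbf S\widetilde\Delta_y\mathbf S^H\widetilde\Delta_x$, where $\mathbf S=\mathrm{diag}(S,S)$. The moduli of its eigenvalues thus sum to at most $2n^{-1}\|S\|_F^2\|\widetilde\Delta_x\|\|\widetilde\Delta_y\|$.

Lemma A.5 and independence under $\mathbb P_0$ now give

$$\mathbb E_0\widetilde{\mathcal L}^2\le(1+o(1))\ \mathbb E_0\big[1_{\mathcal B_x}e^{C\|S\|_F^2\|\widetilde\Delta_x\|^2}\big]\ \mathbb E_0\big[1_{\mathcal B_y}e^{C\|S\|_F^2\|\widetilde\Delta_y\|^2}\big]. \tag{23}$$

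On $\mathcal B_x$, the diagonal blocks of $\widetilde\Delta_x$ are $O(\omega)$. The other entries are $v_i^Hv_j'/\sqrt{m_{x,i}m_{x,j}}$ and their conjugates. Given $\mathcal F_i$ and $\mathcal F_j'$, the vectors $v_i$ and $v_j'$ are independent and have the proxies of Lemma A.3. Apply Lemma A.4 to $(v_i,v_j')$, and in the complex case also to $(v_i,\mathrm iv_j')$. This gives

$$\mathbb P_0\big(\mathcal B_x,\ \|\widetilde\Delta_x\|>u\big)\le Ce^{-u^2/(C\omega^2)}.$$

Each expectation in (23) is therefore at most $1+O(\omega^2\|S\|_F^2)=1+o(1)$. Hence $\mathbb E_0|\mathcal L-1|\to0$. □

### Proof of Theorem IV.2

Let $A$ have $k$ orthonormal columns spanning the range of $\widetilde K$, and let $P$ be the projector onto the span of $V_xA$. The remaining directions of $V_x$ are independent of $(V_xA,Y)$. By (4), the law of $G_x$ given $(V_xA,Y)$ is thus invariant under rotations that fix the range of $P$ pointwise.

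The matrix $\widehat V_{x,K}^HP\widehat V_{y,K}$ has rank at most $k$. For $K>k$, it follows that

$$\mathbb E\big(\widehat\rho^{(k+1)}_{K,K}\big)^2\le\mathbb E\big\|\widehat V_{x,K}^H(I-P)\widehat V_{y,K}\big\|_F^2\le\frac{K^2}{n-k}\le\frac{2K^2}n .$$

Markov's inequality gives $\mathbb P(\widehat k>k)\le\sum_K\alpha/(2K)\le\alpha$.

For the second claim, choose a power of two $K\to\infty$ with $K^3=o(\alpha\,\sigma_r(S)^2)$. Since $\sigma_r(S)^2=O(n)$, we have $K=o(n)$. Let $P_x,P_y$ be the projectors onto the spans of $V_x,V_y$. The same invariance argument, together with (20), gives

$$\widehat V_{x,K}^H\widehat V_{y,K}=\widehat V_{x,K}^HP_xP_y\widehat V_{y,K}+O_P\Big(\frac K{\sqrt n}\Big)=(\widehat V_{x,K}^HV_x)\,\widetilde K\,(V_y^H\widehat V_{y,K})+O_P\Big(\frac K{\sqrt n}\Big).$$

The main term has the same nonzero singular values as $M_x^{1/2}\widetilde KM_y^{1/2}$. Since $\varepsilon_{x,i}\ge-Cn^{-1/3}$, we have $\mu_{x,i}(K)\gtrsim m_{x,i}$, and likewise for $Y$. Proposition IV.1 gives, w.h.p.,

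$$\sqrt n\,\widehat\rho^{(r)}_{K,K}\ge\gamma\,\sigma_r(S)-O_P(K).$$

The right side exceeds $2K^{3/2}/\sqrt\alpha$ w.h.p., so $\widehat k\ge r$. □
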